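\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ind}{\mathbf{1}}

\title{Elementary Analysis of Safeguarded Large Learning Rates:\\
Bounding Switching Regret via the Mix Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large learning rates let an online learner react quickly when the best model changes.
Takemura, Matsuno, and Sakuma showed that a penalty-based safeguard allows optimistic mirror descent to use rates of order $T$ over $T$ rounds while keeping a second-order switching regret bound.
Their proof goes through a general mirror descent inequality, a perturbed comparator, and an auxiliary maximization problem.
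We prove the same theorem, for the same algorithm, with none of these.
We treat the normalizing constant of the weight update as a mix loss.
Adding two consequences of $1+s\le e^s$ shows that the learner's total loss exceeds the total mix loss by at most $O(\log T)$, and the logarithm of the update compares the mix loss with every expert.
The benign-case and path-length bounds follow from the same two facts.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A learner that combines several predictive models on a drifting data stream must move its weight whenever a different model becomes the best.
The learning rate limits how fast it can do so.
Multi-scale Multiplicative-weight with Correction (MsMwC)~\cite{chen21} tunes this rate automatically within Optimistic Online Mirror Descent (OOMD), but its guarantee requires the product of the rate and the prediction error to stay below a constant.
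Takemura, Matsuno, and Sakuma~\cite{takemura26} lifted this requirement by charging each violation to a penalty and suspending the rates whose penalty is too large.
Their main theorem~\cite[Theorem~2]{takemura26} states that the resulting algorithm, with $K$ experts and $T$ rounds, has regret
\[
O\Big(S\log(KT)+\sum_{s=1}^S\sqrt{\log(KT)\,Q_s}\Big)
\]
against any comparator that is constant on each of $S$ intervals.
Here $Q_s$ is the comparator's squared prediction error on the $s$-th interval.

The only proof of this theorem that we know of is the original one, which extends the Bregman divergence analysis of MsMwC.
Ordinary exponential weights admit a more direct argument.
One compares the learner with the \emph{mix loss}, a rescaled logarithm of the normalizing constant~\cite{vovk98,derooij14}, and then compares the mix loss with each expert by taking the logarithm of the update.
Cesa-Bianchi et al.~\cite{cesa12} analyzed shifting comparators in this way.
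For expert-dependent rates, Bubeck et al.~\cite{bubeck19} wrote the update with a scalar normalizer and gave a first-principles analysis, and P\'erez-Ortiz and Koolen~\cite{perez22} gave a potential-based analysis with second-order corrections.
These works do not treat the safeguarded algorithm, which has two normalizers per round, a floor on the weights, and rates that may be unstable or suspended.

We show that the mix loss argument handles all of these features in one short computation.
The key is to work with the part of each weight that lies above the floor.
This part is zero for a suspended rate, and its total is the same after both updates of a round.
One normalizer therefore cancels exactly, and the other serves as the mix loss.
We obtain the main theorem of~\cite{takemura26} with explicit constants, together with the three theorems that accompany it.
No external result is used in the proofs.

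\section{Preliminaries}\label{sec:preliminaries}

We write $[K]=\{1,\dots,K\}$, denote the probability simplex on $[K]$ by $\Delta_K$, and use natural logarithms unless a base is shown.
In round $t\in[T]$, the learner sees a prediction $m_t\in\mathbb{R}^K$, plays $p_t\in\Delta_K$, and pays $\langle\ell_t,p_t\rangle$ for a loss vector $\ell_t\in[0,1]^K$.
We assume that the prediction error $r_t=\ell_t-m_t$ satisfies $\|r_t\|_\infty\le1$, which includes the setting $m_t\in[0,1]^K$ of~\cite{takemura26}.
We also take $T\ge4$, since the regret over a shorter horizon is at most $3$.

Algorithm~\ref{alg:safeguard} restates the algorithm of~\cite{takemura26}.
It keeps probability distributions on the pairs $(i,j)\in[K]\times[M]$, where $i$ is an expert and $j$ is a learning rate \emph{level}.
Its updates use the Bregman divergence of the weighted negative entropy,
\[
D(w,w')=\sum_{i,j}\frac{1}{\eta(j)}\Big(w(i,j)\log\frac{w(i,j)}{w'(i,j)}-w(i,j)+w'(i,j)\Big).
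\]

\begin{algorithm}[ht]
\caption{OOMD with Safeguarded Large Learning Rates~\cite{takemura26}}
\label{alg:safeguard}
\begin{algorithmic}[1]
\STATE Let $M=\lceil\log_2T^2\rceil$, $\varepsilon=1/(KMT^3)$, and $\eta(j)=2^j/(16T)$ for $j\in[M]$.
\STATE Start from the distribution $w'_1(i,j)\propto\eta(j)^2$ and the penalties $L_1(j)=0$.
\FOR{$t=1,\dots,T$}
\STATE Call the levels in $\mathcal{J}_t=\{j: L_t(j)\le1\}$ \emph{active}.
\STATE Let $\Omega_t$ consist of the distributions with $w(i,j)\ge\varepsilon$ for all $(i,j)$, with equality if $j\notin\mathcal{J}_t$.
\STATE $w_t=\argmin_{w\in\Omega_t}\ \sum_{i,j}w(i,j)\,m_t(i)+D(w,w'_t)$.
\STATE Play $p_t(i)\propto\sum_{j\in\mathcal{J}_t}w_t(i,j)$, see $\ell_t$, and put $a_t(i,j)=32\eta(j)r_t(i)^2$.
\STATE $w'_{t+1}=\argmin_{w\in\Omega_t}\ \sum_{i,j}w(i,j)\,(\ell_t(i)+a_t(i,j))+D(w,w'_t)$.
\STATE $L_{t+1}(j)=L_t(j)+\sum_i\ind[32\eta(j)|r_t(i)|>1]\,w_t(i,j)\,r_t(i)$ for $j\in[M]$.
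\ENDFOR
\end{algorithmic}
\end{algorithm}

We record some immediate consequences of the parameter values.
The rates run from $\eta(1)=1/(8T)\le1/32$ to $\eta(M)\ge T/16$.
A level with $\eta(j)\le1/32$ is never penalized, so it is always active.
The floor takes up a total mass of $\delta=KM\varepsilon=T^{-3}$.
In particular, $\Omega_t$ is nonempty.
Finally, with $\Lambda=\log(2KT^4)$,
\begin{equation}\label{eq:range}
e^{-\Lambda}\le w'_t(i,j)\le1\qquad\text{for all }t,i,j.
\end{equation}
For $t\ge2$ this follows from the floor and $M\le2T$.
For $t=1$ it follows from $w'_1(i,j)\ge3/(K4^M)$ and $2^M\le2T^2$.

\section{Proposed Approach}\label{sec:proposed}

Our analysis departs from that of~\cite{takemura26} in three ways.
First, we use the explicit form of the weights in place of the general OOMD inequality~\cite[Lemma~15]{chen21}.
Second, the comparator enters only when we average inequalities that hold for each expert.
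It need not belong to $\Omega_t$, so we do not perturb it or estimate the effect of that perturbation on the loss, the divergence, and the correction.
Third, the correction $a_t$ is absorbed inside the exponential, so there is no stability term to maximize and then cancel against it.
This section supplies the two ingredients that we need.

\paragraph{Explicit weights.}
In each round there are real numbers $\lambda_t$ and $\mu_t$ such that, for all $i\in[K]$ and $j\in\mathcal{J}_t$,
\begin{align}
w_t(i,j)&=\max\big\{\varepsilon,\ w'_t(i,j)\,e^{\eta(j)(\lambda_t-m_t(i))}\big\},\label{eq:first}\\
w'_{t+1}(i,j)&=\max\big\{\varepsilon,\ w'_t(i,j)\,e^{\eta(j)(\mu_t-\ell_t(i)-a_t(i,j))}\big\}.\label{eq:second}
\end{align}
These are the usual optimality conditions, which~\cite{takemura26} uses to compute the weights and to prove a lower bound.
To verify \eqref{eq:first}, let $\lambda_t$ be the smallest of the partial derivatives $m_t(i)+\eta(j)^{-1}\log(w_t(i,j)/w'_t(i,j))$ over the active pairs.
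Every pair above the floor attains this minimum, since otherwise moving a little of its mass to a minimizing pair would lower the objective.
This gives \eqref{eq:first}, and the same argument gives \eqref{eq:second}.

We call $\mu_t$ the \emph{mix loss}.
With a single rate $\eta$ and no floor, it would equal the classical quantity $-\eta^{-1}\log\sum_iw'_t(i)e^{-\eta(\ell_t(i)+a_t(i))}$.

\paragraph{A scalar inequality.}
For every real $s$,
\begin{equation}\label{eq:scalar}
e^{-s-32s^2}\le1-s\,\ind[32|s|\le1].
\end{equation}
If $32|s|>1$, the exponent is negative.
Otherwise,
\[
(1-s)e^{s+32s^2}\ge(1-s)(1+s+32s^2)=1+s^2(31-32s)\ge1.
\]
The first case is the sign observation of~\cite{takemura26}.
The second is a weak form of the Prod inequality~\cite{cesa07}, which is familiar from exponential weights with quadratic corrections~\cite{steinhardt14,koolen15}.

\section{Regret Analysis}\label{sec:regret}

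This section proves the two switching regret bounds in full.
The proofs of the last two theorems are in Appendix~\ref{app:proof}.
All the upper bounds rest on the following lemma, which involves no comparator.

\begin{lemma}\label{lem:gap}
Algorithm~\ref{alg:safeguard} satisfies $\sum_{t=1}^T\big(\langle\ell_t,p_t\rangle-\mu_t\big)\le6M$.
\end{lemma}

\begin{proof}
Fix a round $t$ and a pair $(i,j)$.
Write $x=w'_t(i,j)$, $y=w_t(i,j)$, and $z=w'_{t+1}(i,j)$, drop the indices from the other symbols, and let $\bar r=r\,\ind[32\eta|r|\le1]$.
We claim that
\begin{align}
(y-\varepsilon)\big(1+\eta(m-\lambda)\big)&\le x,\label{eq:A}\\
(z-\varepsilon)\big(1+\eta(\lambda-\mu)\big)&\le y(1-\eta\bar r).\label{eq:B}
\end{align}
If $j$ is inactive, the left-hand sides are zero and the right-hand sides are positive.
If $j$ is active, \eqref{eq:first} and \eqref{eq:second} give
\[
0\le y-\varepsilon\le xe^{\eta(\lambda-m)}\le y
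\qquad\text{and}\qquad
0\le z-\varepsilon\le xe^{\eta(\mu-\ell-a)}.
\]
Since $1+s\le e^s$, the left-hand side of \eqref{eq:A} is at most $(y-\varepsilon)e^{\eta(m-\lambda)}\le x$, and that of \eqref{eq:B} is at most
\[
(z-\varepsilon)e^{\eta(\lambda-\mu)}
\le xe^{\eta(\lambda-m)}e^{-\eta(r+a)}
\le ye^{-\eta r-32(\eta r)^2}
\le y(1-\eta\bar r),
\]
where the last step is \eqref{eq:scalar}.
This proves the claim.

Adding \eqref{eq:A} and \eqref{eq:B} and dividing by $\eta$, we get
\[
y(m+\bar r)-\mu(z-\varepsilon)+\lambda(z-y)\le\frac{x-z}{\eta}+\varepsilon\Big(m+\frac2\eta\Big).
\]
We sum this over all pairs.
As $\sum y=\sum z=1$, the normalizer $\lambda$ cancels and $\sum(z-\varepsilon)=1-\delta$.
Next, $y(m+\bar r)=y\ell-y(r-\bar r)$, and $\sum y(r-\bar r)$ is exactly the total penalty of the round.
Moreover, $\sum y\ell\ge(1-\delta)\langle\ell_t,p_t\rangle$, because losses are nonnegative and the active pairs carry mass at least $1-\delta$.
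Finally, $m+2/\eta\le2+16T\le17T$.
With $\Phi_t=\sum_{i,j}w'_t(i,j)/\eta(j)$, we arrive at
\begin{equation}\label{eq:round}
(1-\delta)\big(\langle\ell_t,p_t\rangle-\mu_t\big)
\le\Phi_t-\Phi_{t+1}+\sum_j\big(L_{t+1}(j)-L_t(j)\big)+\frac{17}{T^2}.
\end{equation}

Now we telescope.
We have $\Phi_{T+1}\ge0$ and $\Phi_1=\sum_j\eta(j)/\sum_j\eta(j)^2\le2/\eta(M)\le32/T$.
A penalty is at most $2$ after a round in which its level is active, and it grows by at most $K\varepsilon$ in any other round.
Hence $\sum_jL_{T+1}(j)\le M(2+TK\varepsilon)=2M+T^{-2}$.
The right-hand sides of \eqref{eq:round} therefore sum to at most $2M+50/T$, which is below $6M(1-\delta)$ because $T\ge4$ and $M\ge4$.
\end{proof}

\begin{remark}[Relation to the original proof]
The potential $\Phi_t$ appears in~\cite{chen21,takemura26} as the linear part of the divergence.
The estimates of $\Phi_1$ and of the penalties follow~\cite{takemura26}, as does the standard choice of a rate from the grid below.
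The new step is the pair \eqref{eq:A}--\eqref{eq:B}, which takes the place of the mirror descent analysis behind~\cite[Lemma~1]{takemura26}.
It needs no bound on the size or sign of either normalizer.
\end{remark}

It remains to compare the mix loss with the experts.
Dropping the floor in \eqref{eq:second} and taking logarithms, we find that for all $i\in[K]$ and $j\in\mathcal{J}_t$,
\begin{equation}\label{eq:expert}
\mu_t-\ell_t(i)\le\frac1{\eta(j)}\log\frac{w'_{t+1}(i,j)}{w'_t(i,j)}+32\eta(j)r_t(i)^2.
\end{equation}
The grid is fine enough to balance these two terms: for any $A\ge1$ and $Q\in[0,T]$, some level $j$ that is always active satisfies
\begin{equation}\label{eq:tuning}
\frac{A}{\eta(j)}+32\eta(j)Q\le64A+16\sqrt{AQ}.
\end{equation}
Indeed, let $\theta=\min\{1/32,\sqrt{A/(16Q)}\}$, with $\theta=1/32$ if $Q=0$.
Then $\eta(1)\le\theta\le\eta(M)$, so some $\eta(j)$ lies in $[\theta/2,\theta]$.
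This level is always active, and $2A/\theta+32\theta Q\le64A+16\sqrt{AQ}$.

The main theorem now follows.

\begin{theorem}[Worst-Case Switching Regret; Theorem 2 of \cite{takemura26}]\label{thm:switching}
Split $[T]$ into intervals $\mathcal{I}_1,\dots,\mathcal{I}_S$, take any $u_1,\dots,u_S\in\Delta_K$, and put $Q_s=\sum_{t\in\mathcal{I}_s}\sum_iu_s(i)r_t(i)^2$.
The regret of Algorithm~\ref{alg:safeguard} obeys
\begin{align*}
\sum_{s=1}^S\sum_{t\in\mathcal{I}_s}\langle\ell_t,p_t-u_s\rangle
&\le6M+64S\Lambda+16\sum_{s=1}^S\sqrt{\Lambda Q_s}\\
&=O\Big(S\log(KT)+\sum_{s=1}^S\sqrt{\log(KT)\,Q_s}\Big).
\end{align*}
\end{theorem}

\begin{proof}
Let $j_s$ be any level that is active throughout $\mathcal{I}_s$.
Sum \eqref{eq:expert} with $j=j_s$ over $t\in\mathcal{I}_s$.
By \eqref{eq:range}, the logarithms telescope to at most $\Lambda$.
Averaging over $i$ with weights $u_s(i)$, summing over $s$, and adding Lemma~\ref{lem:gap}, we obtain
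\begin{equation}\label{eq:master}
\sum_{s=1}^S\sum_{t\in\mathcal{I}_s}\langle\ell_t,p_t-u_s\rangle
\le6M+\sum_{s=1}^S\Big(\frac{\Lambda}{\eta(j_s)}+32\eta(j_s)Q_s\Big).
\end{equation}
Choose each $j_s$ by \eqref{eq:tuning} with $A=\Lambda$ and $Q=Q_s$.
\end{proof}

Inequality \eqref{eq:master} places no upper limit on $\eta(j_s)$.
When a well-tuned rate stays active on each interval, the term $S\Lambda$ disappears.

\begin{theorem}[Benign-Case Switching Regret; Theorem 3 of \cite{takemura26}]\label{thm:benign}
In the setting of Theorem~\ref{thm:switching}, suppose that each $\mathcal{I}_s$ has a level $j_s$ that is active throughout it and satisfies $\eta(j_s)=\Theta(\sqrt{\log(KMT)/Q_s})$.
Then
\[
\sum_{s=1}^S\sum_{t\in\mathcal{I}_s}\langle\ell_t,p_t-u_s\rangle
\le O\Big(\log T+\sum_{s=1}^S\sqrt{\log(KT)\,Q_s}\Big).
\]
\end{theorem}

\begin{proof}
Use these levels in \eqref{eq:master}.
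We have $M=O(\log T)$, and both $\Lambda$ and $\log(KMT)$ are $\Theta(\log(KT))$.
\end{proof}

Because \eqref{eq:expert} holds in each round separately, we may also average it against a comparator that moves in every round.

\begin{theorem}[Path-Length Regret; Theorem 4 of \cite{takemura26}]\label{thm:path}
For $u_1,\dots,u_T\in\Delta_K$ and $u_0=0$, put $V=\sum_{t=1}^T\|u_t-u_{t-1}\|_1$ and $Q=\sum_{t=1}^T\sum_iu_t(i)r_t(i)^2$.
For every level $j$ that is active in all rounds, Algorithm~\ref{alg:safeguard} satisfies
\[
\sum_{t=1}^T\langle\ell_t,p_t-u_t\rangle\le6M+\frac{\Lambda V}{\eta(j)}+32\eta(j)Q.
\]
In particular, this regret is $O\big(V\log(KT)+\sqrt{VQ\log(KT)}\big)$.
\end{theorem}

\begin{remark}[Comparison with the interval decomposition]
The proof in~\cite{takemura26} splits the comparator sequence into weighted intervals by a lemma of Luo and Schapire~\cite{luo15} and then regroups three sums.
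Ours is one summation by parts, as in the analyses with a single learning rate~\cite{herbster01,cesa12}.
\end{remark}

Lastly, the explicit weights give a short verification of the example of~\cite{takemura26} showing that the safeguard cannot be dropped.

\begin{theorem}[Failure without the Safeguard; Theorem 5 of \cite{takemura26}]\label{thm:necessity}
Let $K=2$, $\ell_t=(1,1/2)$, and $m_t=(0,1/2)$ for all $t$.
The variant of Algorithm~\ref{alg:safeguard} that always takes $\mathcal{J}_t=[M]$ has regret $\Omega(T)$ against the best expert.
Algorithm~\ref{alg:safeguard} itself has regret $O(\log T)$, and hence $O(\sqrt T)$.
\end{theorem}

\section{Conclusion}

We have derived the regret bounds of OOMD with safeguarded large learning rates from two properties of its normalizer $\mu_t$.
The learner's total loss exceeds $\sum_t\mu_t$ by at most $6\lceil\log_2T^2\rceil$, and the update rule itself bounds $\mu_t$ in terms of any expert and any active rate.
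The proof also shows why the penalty has its particular form: it is the part of the weighted prediction error that the indicator in \eqref{eq:scalar} leaves out.
Like the four theorems of~\cite{takemura26} that they recover, our results concern a fixed set of experts.
We have not considered the variant for changing pools given in the appendix of that paper.

\appendix

\section{Missing Proofs}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:path}}

Let $b_t(i)=-\log w'_t(i,j)$, which lies in $[0,\Lambda]$ by \eqref{eq:range}.
Summation by parts gives
\[
\sum_{t=1}^T\langle u_t,b_t-b_{t+1}\rangle
=\sum_{t=1}^T\langle u_t-u_{t-1},b_t\rangle-\langle u_T,b_{T+1}\rangle
\le\Lambda V.
\]
Average \eqref{eq:expert} with weights $u_t(i)$, sum over $t$, and add Lemma~\ref{lem:gap} to get the first bound.
Since $V\ge\|u_1\|_1=1$, the second follows from \eqref{eq:tuning} with $A=\Lambda V$. \qed

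\subsection{Proof of Theorem~\ref{thm:necessity}}

Expert $2$ is the best expert and has no prediction error.
Theorem~\ref{thm:switching} with $S=1$ and $Q_1=0$ thus gives the claim for Algorithm~\ref{alg:safeguard}.

For the variant, \eqref{eq:range}--\eqref{eq:second} hold with every level active.
As in~\cite{takemura26}, we show that the pair $(2,M)$ keeps a constant weight in $w'_t$ and loses it in $w_t$.
Initially, $w'_1(2,M)\ge3/8$.
If $\mu_t\ge1/2$, then \eqref{eq:second} does not decrease this weight.
If $\mu_t<1/2$, then every exponent in \eqref{eq:second} is negative, so no pair gains more than $\varepsilon$, and hence no pair loses more than $\delta$.
It follows that $w'_t(2,M)\ge3/8-T^{-2}$ for all $t\in[T]$.

Applying \eqref{eq:first} and \eqref{eq:range} to the pair $(1,M)$ gives $1\ge e^{-\Lambda+\eta(M)\lambda_t}$.
Thus $\lambda_t\le16\Lambda/T\le1/4$ for large $T$.
By \eqref{eq:first} again,
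\[
p_t(2)\le\delta+\sum_{j=1}^Mw'_t(2,j)\,e^{-\eta(j)/4}
\le\delta+\big(1-w'_t(2,M)\big)+e^{-T/64}
\le\frac58+o(1)
\]
uniformly in $t$.
The regret equals $\frac12\sum_tp_t(1)$, which is at least $(3/16-o(1))\,T$. \qed

\end{document}
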